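\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ran}{ran}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\fC}{\mathfrak C}
\newcommand{\hC}{\widehat{\mathfrak C}}
\newcommand{\hA}{\widehat A}
\newcommand{\hB}{\widehat B}
\newcommand{\hD}{\widehat D}
\newcommand{\hf}{\widehat f}
\newcommand{\hr}{\widehat\rho}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\begin{document}

\title[Consistency rates for multiple CCA]{A short proof of the consistency rates for multiple canonical correlation analysis}
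\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G\'orecki, Krzy\'sko, Gnettner and Kokoszka obtained the rate $\max\{\epsilon_n,\epsilon_n^{-3/2}n^{-1/2}\}$ for the eigenvalues and eigenvectors of multiple kernel canonical correlation analysis with ridge parameter $\epsilon_n$. We prove their theorem by inserting the population weight vector into the sample problem. This has two outcomes:

(1) With boundedly invertible covariance operators, as in the original proof, three elementary steps give the sharper rate $\epsilon_n+n^{-1/2}$.

(2) If the covariance operators are merely injective, the original rate can fail. The same three steps then give a valid replacement, without compactness of the normalized cross-covariance operators.
\end{abstract}

\maketitle

\section{Introduction}

Canonical correlation analysis (CCA) goes back to Hotelling \cite{Hotelling}. Its multiple version looks for one score in each of $L\ge2$ sets of features, so that the scores are as strongly associated as possible. This leads to an eigenvalue problem, whose sample version is regularized with a ridge parameter $\epsilon_n$. The main theorem of G\'orecki, Krzy\'sko, Gnettner and Kokoszka \cite[Theorem~1]{GKGK} states that a simple eigenvalue $\rho$ and its unit eigenvector $f$ are estimated from $n$ possibly dependent observations with error
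\begin{equation}\label{e:rate}
|\hr-\rho|+\|\hf-f\|=O_P\bigl(\max\{\epsilon_n,\ \epsilon_n^{-3/2}n^{-1/2}\}\bigr).
\end{equation}
The purpose of this paper is to give a short and self-contained proof.

\subsection*{A motivating calculation}
Take two scalar variables with unit variances and correlation $\rho>0$. If the sample covariances are $\sqrt n$-consistent, the regularized sample correlation is $\rho/(1+\epsilon_n)+O_P(n^{-1/2})$. The ridge and the sampling error are two small changes in the coefficients of one equation, and no negative power of $\epsilon_n$ appears. Our proof treats them together in the general case too.

\subsection*{Connections to previous research}
The proof in \cite{GKGK} follows Fukumizu, Bach and Gretton \cite{FBG}, who established consistency for $L=2$. It splits the error of each normalized cross-covariance operator into a stochastic part and a bias. The first is bounded by \cite[Lemma~6]{FBG}, and the second by an inequality for $3/2$ powers of operators \cite[Lemma~8]{FBG}. Two propositions of Chatelin \cite{Chatelin} on spectral approximation then transfer the bounds to the eigenpairs.

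In finite dimensions, the rate $n^{-1/2}$ for ordinary CCA is classical, see \cite{Anderson}. Finite sample bounds are derived in \cite{Gao}, again from a bound on the whole normalized matrix. Rates for two-set kernel CCA under additional regularity conditions are studied in \cite{FanLian}. It is well known that covariance operators have unbounded inverses in infinite dimensions. The consequences for the population problem are examined in \cite{HMW} and, for several sets, in \cite{YT}.

The tools we use are old. Locating an eigenvector through the residual of a trial vector is the idea behind the $\sin\theta$ theorem \cite{DK,Parlett}, and the square root inequality \eqref{e:root} is a case of one in \cite{vHA}. We prove the few lines that are needed of each.

\subsection*{Contributions}
We apply the sample operator to a single vector, chosen so that one inverse square root cancels and the other remains only as a bounded factor. The resulting identity \eqref{e:res} replaces the decomposition into bias and stochastic error. It removes the need for the lemmas of \cite{FBG}, for spectral approximation theory, and for any rate of convergence of the normalized operator. We also make the scope of \eqref{e:rate} precise. The proof in \cite{GKGK} takes ``strictly positive definite'' to include a bounded inverse, and so does our Theorem~\ref{t:main}. If the phrase is weakened to ``injective'', then \eqref{e:rate} is false (Example~\ref{x:slow}), and Theorem~\ref{t:inj} takes its place.

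\subsection*{Organization of the paper}
Section~\ref{s:kernel} contains the proof of the main theorem, followed by the extension to injective covariance operators. Section~\ref{s:fun} covers functional data, Section~\ref{s:ex} gives two examples, and Section~\ref{s:end} concludes.

\section{Multiple kernel canonical correlation analysis}\label{s:kernel}

Let $X_1,\ldots,X_L$ be random elements, and let $K_l$ be a measurable positive definite kernel on the state space of $X_l$, with reproducing kernel Hilbert space $\cH_l$. The operators $C_{i,j}:\cH_j\to\cH_i$ are defined by
\[
\ip{g_i}{C_{i,j}g_j}=\Cov(g_i(X_i),g_j(X_j)).
\]
Using the empirical covariance of $n$ observations instead gives the finite rank operators $\widehat C_{i,j}$. We write $\|\cdot\|$ for the norm of a vector and for the operator norm.

\begin{Definition}
On $\cH=\cH_1\oplus\cdots\oplus\cH_L$, let $D$ and $A$ be the diagonal and the off-diagonal part of the block operator $(C_{i,j})$. Define $\hD$ and $\hA$ likewise from $(\widehat C_{i,j})$, and put $\hB=\hD+\epsilon_nI$ with $\epsilon_n>0$. The population and sample multiple CCA problems are the eigenvalue problems for
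\[
\fC=D^{-1/2}AD^{-1/2}\qquad\text{and}\qquad \hC=\hB^{-1/2}\hA\hB^{-1/2}.
\]
\end{Definition}

These are the operators $\fC_L$ and $\hC_{n,L}$ of \cite{GKGK}. We list the assumptions of that paper with their original numbers.

\begin{Assumption}\label{a1}
Each $K_l(X_l,X_l)$ has finite expectation.
\end{Assumption}

\begin{Assumption}\label{a2}
Each $C_{l,l}$ is strictly positive definite, that is, $D\ge cI$ for some $c>0$.
\end{Assumption}

This is the sense in which \cite{GKGK} uses the assumption: display (17) there is justified by the boundedness of $C_{l,l}^{-1/2}$.

\begin{Assumption}\label{a3}
$\epsilon_n\to0$ and $n^{1/3}\epsilon_n\to\infty$.
\end{Assumption}

\begin{Assumption}\label{a4}
$\|\widehat C_{i,j}-C_{i,j}\|=O_P(n^{-1/2})$ for all $i,j\in\{1,\ldots,L\}$.
\end{Assumption}

Nothing else is required of the dependence between the observations. As $L$ is fixed, Assumption~\ref{a4} says that
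\[
\delta_n:=\max\{\|\hA-A\|,\|\hD-D\|\}=O_P(n^{-1/2}).
\]

\begin{Remark}\label{r:dim}
For orthonormal $e_1,\ldots,e_m\in\cH_l$, Bessel's inequality gives
\[
\sum_{j}\ip{e_j}{C_{l,l}e_j}\le\E\sum_j\ip{e_j}{K_l(\cdot,X_l)}^2\le\E K_l(X_l,X_l).
\]
Thus $D$ has finite trace under Assumption~\ref{a1}. Under Assumption~\ref{a2} the left side is at least $mc$, so the two assumptions together force $\dim\cH<\infty$.
\end{Remark}

Let $\rho_1\ge\rho_2\ge\cdots$ and $\hr_1\ge\hr_2\ge\cdots$ be the eigenvalues of $\fC$ and $\hC$, repeated according to multiplicity. An eigenvalue $\rho=\rho_k$ with unit eigenvector $f$ is estimated by $\hr=\hr_k$ and a corresponding unit eigenvector $\hf$, whose sign is fixed by $\ip{\hf}{f}\ge0$.

\begin{Theorem}\label{t:main}
Under Assumptions \ref{a1}--\ref{a4}, every simple eigenvalue $\rho=\rho_k$ of $\fC$ satisfies
\[
|\hr-\rho|+\|\hf-f\|=O_P(\epsilon_n+n^{-1/2}).
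\]
In particular, \eqref{e:rate} holds.
\end{Theorem}

\begin{proof}
Put $\eta_n=\epsilon_n+n^{-1/2}$, so that $\|\hA-A\|$ and $\|\hB-D\|$ are $O_P(\eta_n)$. Let $g=D^{-1/2}f$ be the population weight vector, and consider the trial vector $v=\hB^{1/2}g$.

\smallskip
\emph{Step 1: $v$ almost solves the sample problem.} Since $Ag=\rho Dg$,
\begin{equation}\label{e:res}
r:=(\hC-\rho I)v=\hB^{-1/2}(\hA-\rho\hB)g=\hB^{-1/2}\bigl[(\hA-A)-\rho(\hB-D)\bigr]g.
\end{equation}
As $\hB\ge(c-\delta_n)I$, we get $\|r\|=O_P(\eta_n)$.

\smallskip
\emph{Step 2: $v$ is close to $f$.} Let $P,Q$ be self-adjoint, with $P-Q$ compact and $P+Q\ge mI$, $m>0$. Take a unit eigenvector $x$ of $P-Q$ whose eigenvalue $\lambda$ has modulus $\|P-Q\|$. From $P^2-Q^2=P(P-Q)+(P-Q)Q$ we get $\ip{x}{(P^2-Q^2)x}=\lambda\ip{x}{(P+Q)x}$, and hence
\begin{equation}\label{e:root}
\|P-Q\|\le\|P^2-Q^2\|/m.
\end{equation}
With $P=\hB^{1/2}$, $Q=D^{1/2}$ and $m=\sqrt c$, this gives $\|v-f\|=\|(P-Q)g\|=O_P(\eta_n)$.

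\smallskip
\emph{Step 3: $v$ is close to a multiple of $\hf$.} By Remark~\ref{r:dim} all operators are matrices. The ordered eigenvalues of $\hC$ are continuous functions of $(\hA,\hB)$, so $\hr_j\to\rho_j$ in probability. As $\rho$ is simple, there is a constant $\gamma>0$ such that, with probability tending to one,
\begin{equation}\label{e:gap}
\hr_{k-1}\ge\rho+\gamma\qquad\text{and}\qquad\hr_{k+1}\le\rho-\gamma.
\end{equation}
(A condition whose index is out of range is omitted.) On this event, write $v=a\hf+w$ with $w\perp\hf$. The complement of $\hf$ is invariant under $\hC$, and all eigenvalues there are at distance at least $\gamma$ from $\rho$. By Pythagoras' theorem,
\[
\|r\|^2\ge a^2(\hr-\rho)^2+\gamma^2\|w\|^2.
\]
Thus $\|f-a\hf\|\le s:=\|v-f\|+\|r\|/\gamma$. It follows that $|a|\ge1-s$, and that the angle $\theta\in[0,\pi/2]$ between $f$ and $\hf$ has $\sin\theta\le s$. Since $\|\hf-f\|^2=2(1-\cos\theta)\le2\sin^2\theta$,
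\begin{equation}\label{e:final}
(1-s)\,|\hr-\rho|\le\|r\|,\qquad\|\hf-f\|\le\sqrt2\,s.
\end{equation}
By Steps 1 and 2, $\|r\|$ and $s$ are $O_P(\eta_n)$, and $\eta_n\to0$.
\end{proof}

\begin{Remark}
Of Assumption~\ref{a3}, only $\epsilon_n\to0$ was used. Any choice $\epsilon_n=O(n^{-1/2})$ therefore gives the rate $n^{-1/2}$, whereas the best rate available from \eqref{e:rate} is $n^{-1/5}$.
\end{Remark}

The theorem of \cite{GKGK} is now proved. In view of Remark~\ref{r:dim}, it is natural to ask what survives when $\dim\cH=\infty$ and $D$ is only injective. Then $\fC$ means the bounded self-adjoint operator with $A=D^{1/2}\fC D^{1/2}$. Its boundedness is assumed in \cite{GKGK}; see also \cite{Baker}. We number eigenvalues by the min--max principle \cite[Section~XIII.1]{RS}. It states that the numbers
\[
\rho_j=\sup_{\dim V=j}\ \min_{x\in V,\ \|x\|=1}\ip{x}{\fC x}
\]
list the eigenvalues above the essential spectrum, in decreasing order and with multiplicity, and equal the maximum of the essential spectrum once these are exhausted. For the finite rank operator $\hC$, the same formula gives numbers $\hr_j$, which are its positive eigenvalues followed by zeros.

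\begin{Theorem}\label{t:inj}
Suppose that Assumptions \ref{a1}, \ref{a3} and \ref{a4} hold, $\dim\cH=\infty$, and $D$ is injective. Let $\rho=\rho_k$ be a simple eigenvalue above the essential spectrum of $\fC$. Then
\[
|\hr-\rho|+\|\hf-f\|=O_P(b_n),\qquad b_n:=\epsilon_n\|(D+\epsilon_nI)^{-1}f\|\to0.
\]
If $f\in\ran D$, then $b_n=O(\epsilon_n)$, and \eqref{e:rate} holds.
\end{Theorem}

\begin{proof}
The claims about $b_n$ follow by expanding $f$ in an eigenbasis of $D$ and using dominated convergence. We drop the index $n$. Assumptions \ref{a3} and \ref{a4} give $\delta=o_P(\epsilon^{3/2})$, so we may work on the event $\delta\le\epsilon$. There $\hB\ge D$, and hence $\|\hB^{-1/2}D^{1/2}\|\le1$. Also $\hB\ge\epsilon I$. Put
\[
B=D+\epsilon I,\qquad h=B^{-1}f,\qquad g=D^{1/2}h,\qquad v=\hB^{1/2}g.
\]
Then $b=\epsilon\|h\|$ and $\delta\epsilon^{-1/2}\|g\|=o_P(b)$.

\smallskip
\emph{Step 1.} Now $Ag=D^{1/2}\fC(f-\epsilon h)=\rho Bg-\epsilon D^{1/2}\fC h$, so \eqref{e:res} becomes
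\[
r=\hB^{-1/2}\bigl[(\hA-A)-\rho(\hD-D)\bigr]g-\epsilon\hB^{-1/2}D^{1/2}\fC h.
\]
Hence $\|r\|\le o_P(b)+\epsilon\|\fC h\|=O_P(b)$.

\smallskip
\emph{Step 2.} Both $\hB^{1/2}$ and $B^{1/2}$ differ from $\sqrt\epsilon\,I$ by nonnegative compact operators, so \eqref{e:root} gives $\|\hB^{1/2}-B^{1/2}\|\le\delta/(2\sqrt\epsilon)$. Moreover, $0\le t+\epsilon-\sqrt{t(t+\epsilon)}\le\epsilon$ for $t\ge0$. Therefore
\[
\|v-f\|\le\|(\hB^{1/2}-B^{1/2})g\|+\|(B-B^{1/2}D^{1/2})h\|\le o_P(b)+b.
\]

\smallskip
\emph{Step 3.} It remains to show that $\hr_j\to\rho_j$ in probability for each $j$, since \eqref{e:gap} and \eqref{e:final} then follow as before. The operator $D^{1/2}$ is injective with dense range, and $\hB^{1/2}$ is invertible. So $\rho_j$ and $\hr_j$ are the sup--min values, over $j$-dimensional subspaces, of
\[
q(x)=\frac{\ip{x}{Ax}}{\ip{x}{Dx}}\qquad\text{and}\qquad\widehat q(x)=\frac{\ip{x}{\hA x}}{\ip{x}{\hB x}},\qquad x\ne0.
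\]
On each fixed finite-dimensional subspace, $\widehat q\to q$ uniformly in probability. Hence $\hr_j\ge\rho_j-o_P(1)$. Conversely, $\hB\ge D$ and $\hB\ge\epsilon I$ give $\widehat q\le\max\{q,0\}+\delta/\epsilon$. We have $\rho_j\ge0$, because $q$ vanishes on every $\cH_l$ and one of these has infinite dimension. Thus $\hr_j\le\rho_j+\delta/\epsilon=\rho_j+o_P(1)$.
\end{proof}

\begin{Remark}
Replacing $A,\hA$ by $-A,-\hA$ in the proof covers simple eigenvalues below the essential spectrum, numbered from the bottom. We make no claim about eigenvalues in gaps of the essential spectrum. They cannot be numbered from either end, and they do not occur under Assumptions \ref{a1} and \ref{a2}. The quantity $b_n$ is the usual bias of Tikhonov regularization, and $f\in\ran D$ is a source condition in the sense of \cite{EHN}.
\end{Remark}

\section{Multiple functional CCA}\label{s:fun}

In the functional setting, the $l$th feature is a random element $Y_l$ of a separable Hilbert space $\cH_l$, and $\ip{g_i}{C_{i,j}g_j}=\Cov(\ip{g_i}{Y_i},\ip{g_j}{Y_j})$. All other definitions are unchanged. The next statement contains \cite[Theorem~2]{GKGK}.

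\begin{Theorem}
Theorems \ref{t:main} and \ref{t:inj} hold in the functional setting, with $\E\|Y_l\|^2<\infty$, $l\in\{1,\ldots,L\}$, in place of Assumption~\ref{a1}.
\end{Theorem}

\begin{proof}
Take $X_l=Y_l$ and the linear kernel $K_l(x,y)=\ip{x}{y}$.
\end{proof}

\section{Illustrative examples}\label{s:ex}

Both examples use $L=2$ and linear kernels on $\ell^2$, with standard basis $(e_j)$. Given an orthonormal basis $(u_m)$ and numbers $1>\sigma_1>\sigma_2>\cdots>0$, define $\Lambda e_j=2^{-j}e_j$ and $Ru_m=\sigma_mu_m$. Set
\[
D=\begin{pmatrix}\Lambda&0\\0&\Lambda\end{pmatrix},\qquad
\fC=\begin{pmatrix}0&R\\R&0\end{pmatrix}.
\]
The operator $D^{1/2}(I+\fC)D^{1/2}$ is nonnegative with finite trace, so it is the covariance of a centered Gaussian pair $(X_1,X_2)$. We observe independent copies of this pair. Fourth moments are finite, so Assumptions \ref{a1} and \ref{a4} hold, the latter even in the Hilbert--Schmidt norm. The operator $D$ is injective, $\fC$ is bounded, and its eigenvalues $\pm\sigma_m$ are all simple and isolated. We consider $\rho=\sigma_1$ and $f=(u_1,u_1)/\sqrt2$.

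\begin{Example}[Injectivity does not imply \eqref{e:rate}]\label{x:slow}
Let $\sigma_m=2^{-m}$ and $\ip{u_1}{e_j}^2=1/(j(j+1))$. Then $\rho=1/2$ and
\[
\ip{x}{\fC x}\le\tfrac14\|x\|^2+\tfrac14\ip{f}{x}^2,\qquad x\in\cH.
\]
Put $B=D+\epsilon I$ and $\beta=\epsilon\ip{f}{B^{-1}f}\in[0,1]$. The Cauchy--Schwarz inequality gives $\ip{f}{D^{1/2}x}^2\le(1-\beta)\ip{x}{Bx}$, so $A\le(\frac12-\frac\beta4)B$. Since $\hA\le A+\delta I$, $B\le\hB+\delta I$ and $\epsilon I\le\hB$, we obtain
\[
\hA\le\Bigl(\frac12-\frac\beta4+\frac{2\delta}{\epsilon}\Bigr)\hB,
\qquad\text{and hence}\qquad
\rho-\hr\ge\frac\beta4-\frac{2\delta}\epsilon .
\]
For $\epsilon<1$ and $J=\lceil\log_2(1/\epsilon)\rceil$,
\[
\beta=\sum_{j\ge1}\frac{\epsilon}{2^{-j}+\epsilon}\cdot\frac1{j(j+1)}\ge\frac12\sum_{j\ge J}\frac1{j(j+1)}=\frac1{2J}.
\]
The choice $\epsilon_n=n^{-1/5}$ satisfies Assumption~\ref{a3} and yields
\[
\rho-\hr\ge\frac1{8\log_2n}-O_P(n^{-3/10}),
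\]
whereas \eqref{e:rate} would give $O_P(n^{-1/5})$.
\end{Example}

\begin{Example}[The rate without convergence of the operator]\label{x:noncompact}
Let $\sigma_m=\frac14+2^{-m}$ and $u_m=e_m$. Then $\|\fC x\|\ge\|x\|/4$ for all $x$. As $\hC$ has finite rank, $\|\hC-\fC\|\ge1/4$ for every sample, so an argument based on convergence in operator norm cannot apply. However, $f=2Df$, and Theorem~\ref{t:inj} gives $|\hr-\rho|+\|\hf-f\|=O_P(\epsilon_n)$.
\end{Example}

\section{Concluding remarks}\label{s:end}

The equation $Ag=\rho Dg$ is linear in the covariance operators, while $D^{-1/2}AD^{-1/2}$ is not. Computing the residual from the linear equation reduces the theorem of \cite{GKGK} to one identity, a bound for square roots and Pythagoras' theorem, and it improves the rate. Because the argument follows a single vector, it also applies in infinite dimensions. There the regularity of that vector takes over the role of the bounded inverse.

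\end{document}
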